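# Multiple Proposer Transaction Fee Mechanisms for FOCIL: A Short Proof of the Incentive Guarantees, with Two Conventions Made Explicit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stouka, Ma and Thiery proposed two Transaction Fee Mechanisms (TFMs), Double TFM and Single TFM, for Ethereum's Fork-Choice Enforced Inclusion Lists (FOCIL). Their main result concerns transactions of equal size and bribes given by explicit formulas. It says that ignoring the briber is a Bayesian Nash equilibrium for the proposers, that both mechanisms are fair under congestion, and that users have a dominant strategy if they cannot overbid and the base fee is not excessively low.

We give one short proof for both mechanisms, with the same bribe amounts. The enumeration of deviations in the original proof is replaced by two elementary facts about sorted lists.

The original proof relies on two conventions about fake transactions, which we state and adopt. We show that Single TFM keeps its guarantees under the natural alternatives to these conventions, whereas Double TFM fails under each of them.

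## 1 Introduction

A blockchain resists censorship only if leaving a transaction out is costly for the parties who build its blocks. When one party builds the whole block, that cost is at most the tip of the transaction, and a briber can reimburse it.

**Transaction Fee Mechanism design.** Roughgarden [2] describes a fee mechanism by three rules: which transactions are included, what the block producer is paid, and what is burnt. He asks whether users have a dominant bid, and whether the block producer can gain by departing from the allocation rule or by creating transactions of its own, called *fake* transactions.

**Multiple proposers and overview of [1].** In FOCIL [3], a committee of *includers* publishes lists that constrain the block producer. Stouka, Ma and Thiery [1] extend Roughgarden's model to this setting and add a briber who wants one target transaction censored. In their Double TFM, the user chooses separate fees for the committee and the block producer. In their Single TFM, the protocol splits one fee.

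Their main result is that both mechanisms have the properties in Table 1 below (Theorems 1–8 of [1]). The equilibrium proofs consider in turn adding, omitting, replacing and faking transactions. They branch on the order of the includer, on who else lists a transaction, on congestion, and on the rule for senders. Much of the analysis is then repeated for the second mechanism.

### 1.1 Our results

We reprove this result without using any statement proved in [1]. As there, transactions have equal size and the target would be listed in the absence of bribes. The bribe amounts are unchanged, and beliefs about the includers are arbitrary.

**Overview: two facts about sorted lists.** The first fact is that *a bribe acts as a fee reduction*. If the reduced fee of the target still matches the best fee left out, the greedy choice remains optimal (Lemma 1). The second is that *moving a transaction down a list takes one fake per position* (Lemma 2).

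For an includer, the second fact shows that fees taken from earlier includers are cancelled by fees paid to them, and the first fact finishes the proof. For the block producer, the first fact settles the congested case and the second gives the cost of keeping the target off the lists.

Each argument bounds the utility of an arbitrary strategy. Combinations of deviations therefore need no separate treatment, and one proof serves both mechanisms and both rules for senders.

**Overview: two conventions.** The proofs in [1] take for granted that a fake placed only in a list does not push a mempool transaction out of the block. They also charge the block producer for clearing all the fakes it sends to the mempool, whether listed or not. We state these conventions as (C1) and (C2).

The general model of [1] also admits other readings, (C1′) and (C2′). Under either of them, the equilibrium claim for Double TFM is false. For Single TFM we prove the claim under these readings too (Appendix B.3).

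## 2 Other Related Works

The closest work is [1], and we know of no other proof of its main result. The model, the mechanisms and the bribe formulas are due to its authors, as are the attacks whose costs appear in those formulas. They also observe that a fake used to steal a transaction costs at least the stolen fee. Our includer argument applies this observation to all stolen transactions at once. We do not revisit their remark on the tightness of the bribes or their results on restricted strategy spaces.

Reducing incentive compatibility to revenue maximization follows Roughgarden [2]. The arguments for users and for fairness are the posted-price argument of [2] and the outbidding argument of [1]. The parameter $\gamma$ below goes back to Chung and Shi [4].

Saraf, Kaklamanis, Wadhwa and Elsheimy [5] also absorb a bribe into the payoff of the target and describe best responses by a threshold, as Lemma 1 does. Their setting is that of mixed equilibria among concurrent proposers. Fox, Pai and Resnick [6] study the cost of censorship in on-chain auctions. AUCIL [7] and FairFIL [8] are different inclusion list designs analyzed under bribery.

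## 3 Background

In each slot, $m$ includers, numbered $1,\dots,m$, each publish an inclusion list. The block producer then builds a block. The attesters *approve* the block if it is full or contains every listed transaction that is still valid. Otherwise they reject it, and no transaction in it pays a fee.

In *unique senders* FOCIL, a list holds at most one transaction per sender. As in [1], this restriction enters the analysis only through the function $\iota$ defined below.

## 4 The Bribery-aware Multiple Proposer Model

This section restates the model of [1]. All transactions have the same size, and all amounts are per transaction. A block holds $K\ge1$ transactions and a list holds $k\ge1$. The history of the chain fixes a base fee $r\ge0$. We write $[\cdot]$ for the indicator of a condition and $x^+=\max\{x,0\}$.

**Types and beliefs.** The user who sends $t$ has a private value $v_t$. The type of an includer or of the block producer is the bribe offered to it for omitting a target user transaction $t_0$. Parties maximize expected utility under their beliefs about the other types.

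### 4.1 Phases

1. Users submit a set $M_0$ of transactions. The includers and the block producer may add fakes, which gives the mempool $M$.
2. Each includer $j$ chooses a list $\mathsf{IL}_j$ of mempool transactions and new fakes of its own.
3. The block producer chooses a block $B$ from the mempool, the lists and new fakes of its own.

All these transactions are valid, except that the block producer can invalidate its own mempool fakes. It does so by including one transaction per sender, for instance one that empties the sender's account. Put $\iota(0)=0$ and, for $Y\ge1$,

$$
\iota(Y)=\begin{cases}\lceil Y/m\rceil&\text{in unique senders FOCIL,}\\ 1&\text{otherwise.}\end{cases}
$$

We use the accounting from the proof of Theorem 3 of [1].

> **(C2)** If the block producer sends $Y$ fakes to the mempool and its block is approved without being full, then the block contains at least $\iota(Y)$ of its own transactions.

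### 4.2 Payments, Costs and Utilities

The bid of $t$ determines a *block producer fee* $p_t\ge0$ and a *committee fee* $q_t\ge0$. If $t$ is in an approved block, its sender burns $r$, pays $p_t$ to the block producer, and pays $q_t$ to the lowest-numbered includer who listed $t$, if there is one. Handling another party's transaction costs the block producer $\mu\ge0$ and an includer $\nu\ge0$. A forgone bribe is recorded as a loss.

**User.** The utility is $v_t$ minus these payments if $t$ is in an approved block, and $0$ otherwise.

**Includer.** With bribe $\beta_j\ge0$, includer $j$ has utility

$$
R_j-\nu\,n_j-\beta_j[t_0\in\mathsf{IL}_j]-E_j .
$$

Here $R_j$ is the total committee fee it collects from other parties, and $n_j$ is the number of their transactions in its list. The term $E_j\ge0$ is what it burns or pays to others for its own fakes.

**Block producer.** With bribe $\beta\ge0$ and an approved block, the utility is

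$$
\sum_{t\in B,\ t\text{ not its own}}(p_t-\mu)-\beta[t_0\in B]-D. \tag{1}
$$

The expense $D\ge0$ consists of $r$ and any committee fee due for each of its fakes in $B$, together with $\gamma(p_f+q_f)$ for each fake $f$ it sent to the mempool. The parameter $\gamma\in[0,1]$ is arbitrary. If the block is rejected, only the bribe loss and the $\gamma$ terms remain, so the utility is at most $0$.

### 4.3 Properties

Call a proposer *honest* if it follows its indicated allocation rule and creates no fakes. The properties defined in [1] are the following.

- **Dominant-Strategy Incentive Compatible (DSIC).** If all proposers are honest, every user has a dominant bid.
- **Myopic Committee Bayesian-Nash Incentive Compatible (MCBN).** Honesty is a best response for every type of every includer when the other proposers are honest.
- **Myopic Block Producer Bayesian-Nash Incentive Compatible (MBBN).** Honesty is a best response for the block producer when the includers are honest.
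- **Fair-under-congestion.** If $|M_0|>K$ and all proposers are honest, any excluded user can enter both a list and the block by changing only its own bid.
- **Censorship resistant.** The indicated allocation rules do not depend on bribes.

## 5 FOCIL TFMs

### 5.1 Components of Double and Single TFM

**Bids and fees of Double TFM.** A bid is a nonnegative triple $(\delta^{CM}_t,\delta^{BP}_t,c_t)$, and

$$
p_t=\min\{\delta_t^{BP},(c_t-r)^+\},\qquad q_t=\min\{\delta_t^{CM},(c_t-r-p_t)^+\}.
$$

Every pair of fees $(p,q)$ is realized by the bid $(q,p,r+p+q)$.

**Bids and fees of Single TFM.** A bid is one number $c_t$. For a protocol parameter $z\in[0,1]$,

$$
q_t=z\,(c_t-r-\mu)^+,\qquad p_t=(c_t-r)^+-q_t .
$$

Both fees are nondecreasing in $c_t$.

**Allocation rules.** Call $t$ *eligible* if $c_t\ge r$ and $p_t\ge\mu$. An ineligible transaction has $p_t\le\mu$. A mempool $M$ determines two rankings:

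- $P(M)$ consists of the eligible transactions, in decreasing order of $p_t$.
- $Q(M)$ consists of those among the first $K$ entries of $P(M)$ that have $q_t\ge\nu$, in decreasing order of $q_t$.

Ties follow a fixed order on transactions, in which fakes may occupy any positions. In Single TFM, both rankings follow one common order, by decreasing $c_t$.

An honest includer $j$ lists the entries of $Q(M)$ in positions $(j-1)k+1,\dots,jk$, as far as they exist. The block producer's rule is as follows.

> **(C1)** From the mempool, an honest block producer takes exactly the first $K$ entries of $P(M)$, or all entries if there are fewer. Transactions that appear only in a list can use only the remaining space.

This is how the rule is used in [1]. There, includers compute the block from $M$ alone, and the proof of Theorem 2 treats a mempool fake listed by another includer as paid for.

### 5.2 Properties of Double and Single TFM

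**Main Theorem** (Stouka, Ma and Thiery [1]). *Assume equal transaction sizes, conventions (C1) and (C2), a target that is listed under honest play, and the bribe functions of Appendix B.1. Then Double TFM and Single TFM are MCBN, MBBN, fair-under-congestion and censorship resistant. They are also DSIC if users cannot overbid and at most $K$ users have value at least $r+\mu$.*

| Property | Double TFM | Single TFM | In [1] | Here |
|---|---|---|---|---|
| DSIC, under the assumptions above | yes | yes | Theorems 1, 5 | Theorem 1 |
| MCBN | under (C1) | under (C1) or (C1′) | Theorems 2, 6 | Theorems 2, 5 |
| MBBN | under (C2) | under (C2) or (C2′) | Theorems 3, 7 | Theorems 3, 5 |
| Fair-under-congestion | yes | yes | Theorems 4, 8 | Theorem 4 |

*Table 1: Summary for equal sizes, a listed target and the bribes of Appendix B.1.*

Censorship resistance is immediate, since the rules above never refer to a bribe. The other four properties are proved in Appendix B.2.

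## 6 Conclusion

For equal-size transactions and under (C1) and (C2), the equilibrium guarantees of both mechanisms follow from the optimality of a greedy choice and a count of positions. The proof also locates the two places where the conventions matter. In Double TFM a fake can rank high for one fee and low for the other, which permits the deviations in Appendix B.3. The common ranking of Single TFM rules these out.

## Appendix A: Notation

- $w=|M_0|$, $P=P(M_0)$ and $Q=Q(M_0)$. In [1], $K,k,P,Q$ are written $c_{block},c_{Incl},L_{BP},L_{CM,c_{block}}$.
- $p_{(i)}$ is the block producer fee of entry $i$ of $P$, with $p_{(i)}=\mu$ past the end of $P$.
- $q_{(i)}$ is the committee fee of entry $i$ of $Q$, with $q_{(i)}=\nu$ past the end of $Q$. These two paddings absorb the maxima in the formulas of [1].
- $S=\sum_{i=1}^K(p_{(i)}-\mu)$ is the honest block reward.
- $N=\min\{mk,|Q|\}\le K$ is the number of transactions listed under honest play.
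- The target $t_0$ has fees $p_0,q_0$, position $a\le K$ in $P$, and position $o\le N$ in $Q$. Under honest play it is listed by includer $j_0=\lceil o/k\rceil$.

## Appendix B: Double and Single TFM

### B.1 Formal Definition of the Bribe Functions

**Includers.** Includer $j_0$ has bribe

$$
\beta_{j_0}=q_0-q_{(j_0k+1)}.
$$

Every other includer may have any nonnegative bribe.

The types in [1] include one whose bribe is conditional on all other parties omitting $t_0$. The proofs there charge this type the same loss as the unconditional one. Our proof also applies if the loss is charged only when the condition holds.

**Block producer.** Let $e=K-a+1$ and $d=N-o+1$, and put

$$
D_1=(K-w+1)\,r,\qquad D_2=\gamma e\,p_0+\iota(e)\,r,\qquad D_3=\gamma d\,\bigl(q_0+p_{(K-d+1)}\bigr)+\iota(d)\,r .
$$

The bribe of [1] is

$$
\beta=\begin{cases}p_0-p_{(K+1)}&\text{if }w>K,\\[2pt] \min\bigl\{S,\ p_0-\mu+\min\{D_1,D_2,D_3\}\bigr\}&\text{if }w\le K.\end{cases}
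$$

In both cases $0\le\beta\le S$.

### B.2 Properties of Double and Single TFM

Honest play does not depend on types. The comparisons below therefore hold for every profile of the other parties' types, and so under all beliefs. When every proposer is honest, the block contains all listed transactions and is approved.

**Theorem 1.** *Suppose that users cannot overbid ($c_t\le v_t$) and that at most $K$ users have $v_t\ge r+\mu$. In both mechanisms, with honest proposers, it is dominant to bid $c_t=\min\{v_t,r+\mu\}$, with $(\delta^{CM}_t,\delta_t^{BP})=(0,\mu)$ in Double TFM.*

*Proof.* At most $K$ transactions are eligible, so the block consists of exactly the eligible ones. Each pays at least $r+\mu$, so no bid yields more than $(v_t-r-\mu)^+$. The stated bid attains this amount: if $v_t\ge r+\mu$, it is eligible and pays $r+\mu$, and otherwise it is ineligible. ∎

The next two theorems rest on the following lemmas.

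**Lemma 1.** *Let $x_1\ge x_2\ge\dots\ge0$, let $i\le n$, and let $0\le b\le x_i-x_{n+1}$. Among sets $A$ of at most $n$ indices, $\sum_{l\in A}x_l-b\,[i\in A]$ is maximized by $A=\{1,\dots,n\}$.*

*Proof.* Replace $x_i$ by $x_i-b$. The first $n$ terms are still at least $x_{n+1}\ge0$, and all later terms are at most $x_{n+1}$. ∎

For a mempool $M$ consisting of $M_0$ and any fakes, write $P'=P(M)$ and $Q'=Q(M)$.

**Lemma 2.** *Let $(L,L')$ be $(P,P')$ or $(Q,Q')$. The user transactions in $L'$ form a subsequence of $L$. If one of them has position $i\le h$ in $L$ and position greater than $h$ in $L'$, then at least $h-i+1$ of the first $h$ entries of $L'$ are fake.*

*Proof.* Adding fakes neither reorders user transactions nor brings a new one into the first $K$ positions of $P'$. This gives the first claim. Hence at most $i-1$ user transactions precede the given one in $L'$, which gives the second. ∎

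**Theorem 2.** *Under (C1) and the bribes of B.1, both mechanisms are MCBN.*

*Proof.* Fix an includer $j$ and put $h=(j-1)k$. Let $b$ be its bribe loss under honest play. Either $b=0$, or $j=j_0$ and it loses $b=q_0-q_{(h+k+1)}$ whenever it lists $t_0$. With $x_l=q_{(h+l)}-\nu$, honesty yields $x_1+\dots+x_k-b$.

Take any strategy of $j$, with utility $u$. Let $A$ be the set of user transactions with $q_t\ge\nu$ whose committee fee $j$ collects; $A$ is empty if the block is rejected. The other user transactions in its list contribute at most $0$, so

$$
u\le\sum_{t\in A}(q_t-\nu)-b\,[t_0\in A]-E_j. \tag{2}
$$

The members of $A$ are in the block, so by (C1) they lie in $Q'$, and hence in $Q$. They lie beyond position $h$ of $Q'$, because earlier includers list its first $h$ entries.

Let $T$ consist of the members of $A$ among the first $h$ entries of $Q$. If $T\neq\emptyset$, its earliest member has position at most $h-|T|+1$ in $Q$. By Lemma 2, at least $|T|$ of the first $h$ entries of $Q'$ are fakes of $j$. Each is listed by an earlier includer, is in the block by (C1), and has a committee fee at least that of every member of $T$. Thus $E_j\ge\sum_{t\in T}q_t$, and (2) gives

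$$
u\le\sum_{t\in A\setminus T}(q_t-\nu)-b\,[t_0\in A\setminus T].
$$

The set $A\setminus T$ consists of at most $k$ entries of $Q$ beyond position $h$. Apply Lemma 1 with $n=k$, taking $i=o-h$ if $b>0$ and $i=1$ otherwise. It gives $u\le x_1+\dots+x_k-b$. ∎

**Theorem 3.** *Under (C2) and the bribes of B.1, both mechanisms are MBBN.*

*Proof.* Honesty yields $S-\beta\ge0$, and a rejected block yields at most $0$. Take any strategy with an approved block and utility $u$. Let $A$ be the set of entries of $P$ in that block. Ineligible transactions contribute at most $0$ to (1), so

$$
u\le\sum_{t\in A}(p_t-\mu)-\beta\,[t_0\in A]-D. \tag{3}
$$

If $w>K$, Lemma 1 with $x_l=p_{(l)}-\mu$, $n=K$, $i=a$ and $b=\beta$ gives $u\le S-\beta$.

Now let $w\le K$, so that $S=\sum_{t\in P}(p_t-\mu)$. If $t_0\in A$, then (3) gives $u\le S-\beta$. Otherwise it gives $u\le S-(p_0-\mu)-D$, and it suffices to show that $D\ge\min\{D_1,D_2,D_3\}$. An approved block can omit $t_0$ only if it is full or $t_0$ is unlisted. Since $q_0\ge\nu$, one of the following cases holds.

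1. *The block is full.* It has at most $w-1$ user transactions, and so at least $K-w+1$ fakes. Hence $D\ge D_1$.

2. *The target lies beyond position $K$ of $P'$.* By Lemma 2, at least $e$ mempool fakes precede it, each with block producer fee at least $p_0$. By (C2), $D\ge D_2$.

3. *The target lies in $Q'$ beyond position $mk\ge N$.* By Lemma 2, at least $d$ of the first $N$ entries of $Q'$ are fakes, each with committee fee at least $q_0$. They are among the first $K$ entries of $P'$, which leaves room there for at most $K-d$ user transactions. So they precede entry $K-d+1$ of $P$ if that entry exists, and they are eligible in any case. Each therefore has block producer fee at least $p_{(K-d+1)}$. By (C2), $D\ge D_3$. ∎

**Theorem 4.** *Under the standing assumption that the target is listed, both mechanisms are fair-under-congestion.*

*Proof.* In Double TFM, let the user choose both fees larger than $\mu$, $\nu$ and all other fees. In Single TFM, let it bid above all other bids. Its bid then exceeds that of $t_0$, so it is eligible and has committee fee at least $q_0\ge\nu$. In either case the transaction is first in both rankings, and it enters $\mathsf{IL}_1$ and the block. ∎

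This completes the proof of the Main Theorem.

### B.3 Variations of the Conventions

This subsection is not needed for the Main Theorem. The general description in Section 5.1 of [1] is also compatible with the following readings.

> **(C1′)** An honest block producer ranks the eligible transactions of the mempool and the lists together, and takes the first $K$.
>
> **(C2′)** In (C2), $Y$ counts only those mempool fakes of the block producer that appear in some list.

**Theorem 5.** *With the bribes of B.1, Single TFM is MCBN under (C1′) and MBBN under (C2′). Double TFM is MBBN under (C2′) if $D_2$ is replaced by $\gamma e\,p_0$.*

*Proof.* Theorem 2 uses (C1) twice. First, it needs user transactions in the block to be among the first $K$ entries of $P'$, which remains true under (C1′). Second, it needs the fakes that precede a member of $A$ in $Q'$ to be in the block. In Single TFM they also precede that member in the block producer's ranking, so this remains true.

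In Theorem 3, the fakes of Case 3 are listed, so only Case 2 is affected by (C2′). There we still have $D\ge\gamma e\,p_0$, which proves the claim for Double TFM.

In Single TFM, every transaction ranked before $t_0$ has committee fee at least $q_0\ge\nu$. Hence $a=o$, and in Case 2 the first $K$ entries of $P'$ form $Q'$. Lemma 2 for $(P,P')$ with $h=N$ gives $d$ fakes among the first $N$ entries of $Q'$, all ranked before $t_0$. The computation of Case 3 then gives $D\ge D_3$. ∎

**Double TFM is not MCBN under (C1′).** Let $m=k=2$, $K=3$, $r=1$ and $\mu=\nu=0$. Two user transactions $t_0,t_1$, ranked in this order, have fees $(p,q)=(3,10)$. Under honest play, includer 2 earns $0$.

Suppose instead that includer 2 sends a fake with fees $(1,11)$ to the mempool. Includer 1 then lists this fake and $t_0$. Includer 2 lists $t_1$ and a new fake with fees $(2,0)$. The block consists of $t_0$, $t_1$ and the new fake. It is full and therefore approved, and includer 2 earns $10-2-1=7$.

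**Double TFM is not MBBN under (C2′) with the original bribe.** Let $m=1$, $k=K=2$, $r=\nu=1$, $\mu=0$ and $\gamma<1/6$. Two user transactions $t_0,t_1$ have fees $(2,1)$. Then $S=4$ and $D_1=1\le D_2,D_3$. So $\beta=3$, and honesty yields $1$.

Suppose instead that the block producer sends two fakes with fees $(3,0)$ to the mempool. They occupy the first two positions of $P'$, and their committee fees are below $\nu$, so nothing is listed. The block $\{t_1\}$ is approved and yields $2-6\gamma>1$.

**The threshold in Theorem 1.** The hypothesis in [1] counts users whose value is "higher than" $r+\mu$. We read this as a weak inequality, and that reading is needed. Otherwise $K$ users of value exactly $r+\mu$ could win the tie-break against a user of larger value, who would gain by offering slightly more.
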